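# A Decreasing Cascade That Is Polynomially Far from Every Bounded-Degree Submodular Threshold Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** The triggering set technique analyzes the spread of influence by rewriting it as reachability in a random graph. Kempe, Kleinberg and Tardos gave a five-node instance of the Decreasing Cascade model that cannot be rewritten in this way. Their example leaves room for a repair: one could add its rule, or all submodular rules on a bounded number of neighbors, to the triggering rules, and build other instances from these parts.

We show that this repair fails by a polynomial factor. Consider Submodular Threshold networks in which each node follows a triggering rule or has at most $d\ge 2$ in-neighbors. They may have cycles, non-negative node weights, and arbitrarily many auxiliary nodes. We construct a Decreasing Cascade instance on $2n$ nodes whose influence function no such network approximates within a factor better than $\Omega((n/(d^2\log n))^{1/3})$. The instance is defined by a matroid, and for instances of its kind and fixed $d$, the exponent $1/3$ is optimal.

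The proof rests on a property of all these networks, regardless of size and depth: $d$-wise independent seeds achieve an $\Omega(1/d)$ fraction of the influence of fully independent seeds.

## 1 Introduction

A model for the spread of influence specifies how each individual responds to his or her neighbors. Together, these local rules determine a global influence function $\sigma(A)$, the expected number of individuals who adopt an innovation when the set $A$ is seeded with it. If we want to know how much is lost by working with simple rules, we need to understand which influence functions simple rules can produce.

The best understood rules are those of the *Triggering model* of Kempe, Kleinberg and Tardos [11]. Each node draws a random set of neighbors, and adopts as soon as one of them does. Influence then becomes reachability in a random graph. This view yields a short proof that $\sigma$ is submodular, and it underlies the reverse sampling algorithms for influence maximization [6, 14].

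Not every natural rule has this form. Section 5.1 of [11] considers a node with four neighbors, which is persuaded by each of the first two attempts with probability $1/2$ and ignores later ones. This is an instance of the *Decreasing Cascade model*, and no distribution over graphs reproduces it.

How far does this obstruction go? Boolean circuits suggest that it might be easy to remove: OR gates compute very little, but once AND gates are added, every monotone function can be computed. One could likewise hope that triggering rules and a few additional gadgets generate all Decreasing Cascade instances, at least approximately and with enough auxiliary nodes. In this article, we show that no finite collection of submodular rules comes close.

### 1.1 Our results

We say that a rule has *width* at most $w$ if, whenever a set of active neighbors reduces the marginal effect of another neighbor, at most $w$ of them already cause the whole reduction. Every rule on $w+1$ neighbors has width at most $w$. The rule from [11] has width 2, however many neighbors it is given.

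A *$w$-network* is a finite instance of the Submodular Threshold model, with non-negative node weights, in which every rule is a triggering rule or has width at most $w$. Our hard instances are *matroid stars*: Decreasing Cascade instances in which one node ignores any attempt that lies in the span of the earlier attempts. Formal definitions are given in Section 2. Logarithms are to base 2.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that for all $n\ge2$ and $w\ge 1$, there is a matroid star on $2n$ nodes, with influence function $\sigma$ and a set $U$ of $n$ terminals, with the following property. If the influence function $\sigma'$ of a $w$-network satisfies $\sigma(A)\le\sigma'(A)\le\alpha\,\sigma(A)$ for all $A\subseteq U$, then*
$$\alpha\ \ge\ c\left(\frac{n}{w^2\log n}\right)^{1/3}.$$

The theorem places no restriction on the size or topology of the approximating network, and the bound is polynomial for all $w\le n^{1/2-\varepsilon}$. It concerns representation only; the greedy algorithm of [11] applies to these instances as usual.

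For matroid stars and $w=n^{o(1)}$, the exponent cannot be improved, and some polynomial dependence on $w$ is necessary.

**Theorem 1.2.** *Let $n\ge 2$ and $1\le w\le n$. For every matroid star with $n$ terminals, some $w$-network approximates its influence function within a factor $O((n/w)^{1/3}\log n)$ on all sets of terminals.*

Our technique also extends the example of [11] to an infinite hierarchy. For each $w\ge1$, there is a Decreasing Cascade rule on $w+2$ neighbors that no $w$-network reproduces (Proposition 4.3).

The main work lies in finding a property of $w$-networks that does not deteriorate with depth. The property concerns random seed sets, which also arise in the marketing model of [11, Section 7]. There, individuals respond to a campaign independently. We show that limited independence retains a constant fraction of the value when $w$ is fixed.

**Theorem 1.3.** *In a $w$-network with $w\ge1$, let $S$ be a random seed set for which the events $u\in S$ are $(w+1)$-wise independent. Let $X$ have the same marginals and be fully independent. Then $\mathbb E[\sigma(S)]\ge \mathbb E[\sigma(X)]/(12w)$.*

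The proof has three steps. In Section 3, we give a coupling under which deleting a seed affects only the nodes that this seed activated. In Section 4, we divide the influence among the seeds, and use the coupling to attribute each loss in a seed's share to at most $w$ other seeds. In Section 5, we derive a general form of Theorem 1.3. Section 6 then constructs a matroid star that violates it by a polynomial factor, and Section 7 proves Theorem 1.2.

### 1.2 Related work

Salek, Shayandeh and Kempe [13] characterized triggering rules by the alternating signs of their discrete derivatives. Mossel and Roch [12] proved that submodular rules always yield a submodular influence function. Their proof couples cascades that are seeded in stages, and Lemma 3.1 is a two-sided strengthening of such a comparison, obtained by a different construction. Chen et al. [7] studied the passage of higher-order sign conditions from the rules to the influence function.

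The closest earlier lower bound concerns coverage functions, which are the influence functions of distributions over graphs. Balcan and Harvey [4] constructed a large family of very different matroids from expanders, and Badanidiyuru et al. [3] showed that coverage functions have short approximate descriptions. As Devanur et al. [8] observe, a counting argument then gives monotone submodular functions that are a factor $\Omega(n^{1/3}/\log^2 n)$ from all coverage functions. They also note an upper bound of $O(\sqrt n\log n)$, which follows from Goemans et al. [10].

Theorem 1.1 contains this lower bound in the case $w=1$, and our matroid is that of Balcan and Harvey with different parameters. What is new is the argument against networks. The counting argument requires short descriptions, whereas a $w$-network has unboundedly many parameters. Replacing each rule by a nearby triggering rule does not suffice either, since the errors can compound along paths.

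Exact inexpressibility results are known for other ways of composing submodular functions. Živný, Cohen and Jeavons [15] treat minimization over auxiliary variables, and Bilmes and Bai [5] treat nested concave functions.

Two further ideas come from other settings. Agrawal et al. [1] used cross-monotone cost shares to compare correlated distributions with independent ones. Mixing a well-spread random set with a denser independent set is familiar from the work of Alweiss et al. [2] on sunflowers. That general matroids can separate pairwise independence from full independence was shown by Dughmi, Kalayci and Patel [9].

## 2 Models

### 2.1 The Submodular Threshold model

A *network* has a finite node set $V$. Each node $v$ has a weight $\omega_v\ge0$ and a *rule* $f_v:2^V\to[0,1]$. The rule is monotone and submodular, satisfies $f_v(\emptyset)=0$, and depends only on the in-neighbors of $v$. For a set function $f$, we write $f(A\mid E)=f(A\cup E)-f(E)$, omitting braces around single elements.

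Each node independently draws a uniform threshold $\theta_v\in(0,1]$. Given a seed set $A$, the final active set $\varphi(A)$ is the smallest set $B\supseteq A$ that contains every $v$ with $\theta_v\le f_v(B)$. The influence function is
$$\sigma(A)=\sum_v\omega_v\operatorname{Prob}[v\in\varphi(A)].$$
We consider seed sets contained in a set $U\subseteq V$ of *terminals*, where $U=V$ is allowed.

### 2.2 Rules of bounded width

A *triggering rule* has the form $f(E)=\operatorname{Prob}[R\cap E\neq\emptyset]$ for a random set $R$ of in-neighbors. Examples are the Independent Cascade rules, and the Linear Threshold rules of total weight at most 1.

**Definition 2.1.** A rule $f$ has *width at most $w$* if for every node $x$ and set $E\not\ni x$, there is a set $C\subseteq E$ with $|C|\le w$ and $f(x\mid C)=f(x\mid E)$. For $w\ge1$, a *$w$-network* is a network in which every rule is a triggering rule or has width at most $w$.

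Linear rules have width 0, and an OR of any number of nodes has width at most 1. Reachability under any distribution over graphs, even with correlations across nodes, gives a non-negative combination of ORs of terminals. It is therefore the influence function of a 1-network.

The following normal form will be convenient.

**Lemma 2.2.** *Without changing $\sigma$ on sets of terminals, we may assume that all rules of a $w$-network have width at most $w$, and that all terminals have the rule $0$.*

*Proof.* All new nodes have weight 0. If $v$ has a triggering rule, add an OR node for each possible non-empty triggering set $R$. Give $v$ the linear rule that weights this node by the probability of $R$.

Next, for each terminal $u$, move its rule to a new node $u^\circ$, add a node $u^*$ with rule 0, and let $u$ be the OR of $u^\circ$ and $u^*$. Seeding $u^*$ now has the effect that seeding $u$ had, so $u^*$ can serve as the terminal. □

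### 2.3 Matroid stars

In the Decreasing Cascade model, an attempt by $u$ to activate $v$ succeeds with probability $p_v(u,E)$, where $E$ is the set of neighbors that have already failed. This probability is non-increasing in $E$, and the overall probability of activation must not depend on the order of the attempts.

Let $\operatorname{rk}$ be the rank function of a matroid on $U$, and let $\rho\in(0,1)$. A *matroid star* consists of the terminals $U$, which have no in-neighbors, a center $t$, and $m\ge0$ followers that $t$ activates with certainty. All weights are 1, and
$$p_t(u,E)=\rho\cdot\operatorname{rk}(u\mid E).$$
This is non-increasing in $E$. In any order, all attempts from a set $A$ fail with probability $(1-\rho)^{\operatorname{rk}(A)}$. We thus have a Decreasing Cascade instance, with
$$\sigma(A)=|A|+(m+1)\big(1-(1-\rho)^{\operatorname{rk}(A)}\big)\qquad(A\subseteq U).\tag{2.1}$$
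The example of [11] is the star of the uniform matroid of rank 2 on four elements, with $\rho=1/2$ and $m=0$.

Notice that a rule which depends only on the rank, in a matroid of rank at most $w$, has width at most $w$: take $C$ to be a basis of $E$.

## 3 Deleting seeds from a cascade

A *schedule* is a sequence $Z_1,\dots,Z_m$ of node sets, which are seeded in successive stages. The *label* $a(v)$ of a node is the first $j$ with $v\in\varphi(Z_1\cup\dots\cup Z_j)$, or $\infty$ if there is none.

In a triggering model, deleting a stage changes only the labels of the nodes activated in that stage. With fixed thresholds this is false, since a node may need contributions from two stages. The next lemma restores the property by a different coupling. It holds in every network.

**Lemma 3.1.** *Let $I\subseteq\{1,\dots,m\}$, and let $a'$ be the labeling for the schedule in which $Z_j$ is replaced by $\emptyset$ for all $j\notin I$. Then $a$ and $a'$ can be coupled so that $a'(v)\ge a(v)$ for all $v$, with equality whenever $a(v)\in I$.*

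*Proof.* We first express the probability of a history as a product. Give each stage $N=|V|+1$ time steps, and let $H=mN$. For a vector $\tau\in\{1,\dots,H,\infty\}^V$, put $P_0=\emptyset$ and
$$P_s=Z_1\cup\dots\cup Z_{\lceil s/N\rceil}\cup\{v:\tau_v<s\}\qquad(1\le s\le H).$$
The thresholds determine a history $\tau$ recursively: $\tau_v$ is the first $s$ with $\theta_v\le f_v(P_s)$, or $\infty$ if there is none. Each stage is long enough for the process to quiesce, so $P_{jN}=\varphi(Z_1\cup\dots\cup Z_j)$.

For a set function $g$, define
$$\Delta_v^\tau g=\begin{cases}g(P_{s-1})-g(P_s)&\text{if }\tau_v=s\le H,\\ g(P_H)&\text{if }\tau_v=\infty.\end{cases}$$
By induction on time, a given $\tau$ occurs exactly when each $\theta_v$ lies in a corresponding interval of length $\Delta_v^\tau(1-f_v)$. Its probability is therefore $\prod_v\Delta_v^\tau(1-f_v)$.

This calculation does not use submodularity. Hence, for any non-negative, non-increasing set functions $g_v$,
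$$\sum_\tau\prod_v\Delta^\tau_v g_v=\prod_v g_v(\emptyset).\tag{3.1}$$
Indeed, we can apply the calculation to the monotone functions $1-g_v/g_v(\emptyset)$, and if some $g_v(\emptyset)=0$, both sides vanish.

For the second schedule, denote the histories by $\tau'$ and the associated sets by $Q_s$. Let
$$G_v(P,Q)=1-f_v(P\cup Q).$$
Let $\mu_v(\tau,\tau')$ be the result of applying $\Delta_v^\tau$ to the first argument of $G_v$, and the corresponding operator for $\tau'$ to the second. We assign the pair $(\tau,\tau')$ the probability $\prod_v\mu_v(\tau,\tau')$.

To see that this is a coupling, fix $\tau$. As a function of $Q$, the quantity $\Delta_v^\tau G_v(\cdot,Q)$ is either
$$f_v(P_s\mid P_{s-1}\cup Q)\qquad\text{or}\qquad 1-f_v(P_H\cup Q).$$
Both are non-negative and non-increasing in $Q$, because $f_v$ is monotone and submodular. Thus $\mu_v\ge0$. By (3.1) for the second schedule, summing over $\tau'$ gives $\prod_v\Delta_v^\tau(1-f_v)$, the probability of $\tau$. The other marginal is correct by symmetry.

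Now fix a pair $(\tau,\tau')$ of positive probability. We prove two inclusions, each by induction on the time $r$.

First, $Q_r\subseteq P_r$ for all $r$. This is clear for the seeds, so consider a node with $\tau'_v=s<r$. If $\tau_v>s$, then every first argument $P$ occurring in $\mu_v$ contains $P_s$, and hence $Q_s$. This gives $G_v(P,Q_{s-1})=G_v(P,Q_s)$ and $\mu_v=0$, a contradiction. So $\tau_v\le s$, and $v\in P_r$.

Second, let $j\in I$ and $r_0=(j-1)N$. We claim that $P_r\subseteq P_{r_0}\cup Q_r$ for $r_0\le r\le jN$. Let $v\in P_r\setminus P_{r_0}$. If $v\in Z_j$, then $v\in Q_r$. Otherwise $s=\tau_v$ satisfies $r_0<s<r$, because the first process is quiescent at time $r_0$. If $\tau'_v>s$, then every second argument $Q$ occurring in $\mu_v$ contains $Q_s$. By induction,
$$P_s\subseteq P_{r_0}\cup Q_s\subseteq P_{s-1}\cup Q.$$
This gives $G_v(P_{s-1},Q)=G_v(P_s,Q)$ and again $\mu_v=0$. So $\tau'_v\le s$, and $v\in Q_r$.

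At the ends of the stages, the first inclusion gives $a'\ge a$. The second gives $a'(v)\le j$ whenever $a(v)=j\in I$. □

Deleting the middle stage of a schedule $A,B,\{x\}$ shows that $\sigma(x\mid A)\ge\sigma(x\mid A\cup B)$, which is the theorem of Mossel and Roch. We will need both conclusions of the lemma in the same coupling.

## 4 Shares and witnesses

Throughout this section, we fix a $w$-network in the normal form of Lemma 2.2, and a linear order on its nodes. We write $B_{<x}$ for the set of elements of $B$ that precede $x$.

### 4.1 Dividing the influence among the seeds

We will trace each active node back to one seed. A *path* is a sequence $\gamma=(v_0,\dots,v_k)$ of distinct nodes, with $k\ge0$, $v_0\in U$, and $v_1,\dots,v_k\notin U$. Let $\varphi_\gamma$ denote the final active set when the rules of $v_1,\dots,v_k$ are replaced by 0. For $A\subseteq U$ and $1\le i\le k$, put
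$$B_i(A)=\varphi_\gamma(A\cup\{v_0,\dots,v_{i-1}\}),\qquad E_i(A)=B_i(A)_{<v_{i-1}}.$$
The path is *open for $A$* if
$$f_{v_i}(E_i(A))<\theta_{v_i}\le f_{v_i}(E_i(A)\cup\{v_{i-1}\})\qquad\text{for }i=1,\dots,k.\tag{4.1}$$

**Lemma 4.1.** *Fix the thresholds, a set $A\subseteq U$ and a node $t$. The number of paths that start in $A$, end at $t$, and are open for $A$ is $1$ if $t\in\varphi(A)$, and $0$ otherwise.*

*Proof.* We use induction on the number of non-zero rules. If $f_t=0$, then $t\in\varphi(A)$ exactly when $t\in A$. Only a path with $k=0$ can be open and end at $t$, so the claim holds.

Otherwise $t\notin U$. Modify the network by replacing $f_t$ with 0, and let $D$ be the final active set for $A$ in the modified network. Then $t\in\varphi(A)$ if and only if $\theta_t\le f_t(D)$. The intervals
$$I_x=\big(f_t(D_{<x}),\,f_t(D_{<x}\cup\{x\})\big],\qquad x\in D,$$
partition $(0,f_t(D)]$. By induction, each $x\in D$ is the end of exactly one open path from $A$ in the modified network, and there are no other such paths. None of them contains $t$.

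Consider a path $\gamma$ from $A$ with $v_k=t$ and $v_{k-1}=x$. The first $k-1$ conditions in (4.1) say precisely that $(v_0,\dots,v_{k-1})$ is open in the modified network. Suppose that they hold.

Then $v_0,\dots,v_{k-1}\in D$. Indeed, if $i<k$ and $v_0,\dots,v_{i-1}\in D$, then $B_i(A)\subseteq D$, so (4.1) gives $\theta_{v_i}\le f_{v_i}(D)$ and $v_i\in D$. In the definition of $B_k(A)$, the nodes $v_0,\dots,v_{k-1}$ are seeded, so their rules are irrelevant. As they all lie in $D$, we get $B_k(A)=D$.

The last condition in (4.1) therefore says that $\theta_t\in I_x$. This holds for exactly one $x\in D$ if $t\in\varphi(A)$, and for none otherwise. □

The sets $E_i(A)$ do not depend on $\theta_{v_1},\dots,\theta_{v_k}$. Hence the probability that $\gamma$ is open for $A$ is
$$W_\gamma(A)=\mathbb E\Big[\prod_{i=1}^k f_{v_i}(v_{i-1}\mid E_i(A))\Big].\tag{4.2}$$
We define the *share* of a terminal $u$ as $\psi_u(A)=\sum_\gamma\omega_{v_k}W_\gamma(A)$, summing over all paths that start at $u$. By Lemma 4.1 and the definition of $B_i$,
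$$\sigma(A)=\sum_{u\in A}\psi_u(A),\qquad \psi_u(A)=\psi_u(A\cup\{u\}).\tag{4.3}$$
Shares are non-negative. By (4.2) and the submodularity of the rules, they are non-increasing in $A$.

### 4.2 The witness technique

When seeds $Y$ are added to a set $X$, the share of $u$ may decrease. The key fact is that this loss can be distributed among *witnesses* $T\subseteq Y$ of size at most $w$, in such a way that removing other seeds never decreases the part assigned to a witness.

**Lemma 4.2.** *For each $u\in U$ and $X\subseteq U$, there are numbers $J(T,Y)\ge0$, defined for $T\subseteq Y\subseteq U$ with $|T|\le w$, such that*

1. *$\psi_u(X)-\psi_u(X\cup Y)=\sum_{T}J(T,Y)$, and*
2. *$J(T,Y)\le J(T,Y')$ whenever $T\subseteq Y'\subseteq Y$.*

*Proof.* Both properties are preserved by non-negative combinations, so it suffices to prove them for $W_\gamma$ in place of $\psi_u$, for one path $\gamma$.

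Draw $\xi_1,\dots,\xi_k$ uniformly from $(0,1]$, independently of each other and of the thresholds. Say that a set $B$ *blocks step $i$* if
$$f_{v_i}(v_{i-1}\mid B_{<v_{i-1}})<\xi_i.$$
By (4.2), $W_\gamma(A)$ is the probability that there is no $i$ for which $B_i(A)$ blocks step $i$. From now on we fix the $\xi_i$, and we average over them at the end.

By submodularity, a superset of a blocking set is blocking. By Definition 2.1, every blocking set has a blocking subset of size at most $w$. Fix a list of all node sets of size at most $w$.

With common thresholds, $B_i(X)\subseteq B_i(X\cup Y)$. So the loss is the probability that no step is blocked under $X$, while some step is blocked under $X\cup Y$. We split this event according to the *last* step $i$ blocked under $X\cup Y$, and a set $C$ that blocks it. The resulting disjoint events are given by three conditions:

- (a) For $j\le i$, the set $B_j(X)$ does not block step $j$.
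- (b) $C$ is the first set in the list that blocks step $i$ and is contained in $B_i(X\cup Y)$.
- (c) For $j>i$, the set $B_j(X\cup Y)$ does not block step $j$.

Because we chose the last blocked step, the active sets in these conditions form a chain. Writing $U=\{y_1,\dots,y_n\}$, they all arise from the schedule
$$X\cup\{v_0\},\ \{v_1\},\dots,\{v_{i-1}\},\quad Y\cap\{y_1\},\dots,Y\cap\{y_n\},\quad\{v_i\},\dots,\{v_{k-1}\}$$
in the network that defines $\varphi_\gamma$. Stage $j$ ends with $B_j(X)$ for $j\le i$, and stage $n+j$ ends with $B_j(X\cup Y)$ for $j\ge i$. Thus (a)–(c) are conditions on the labels of this schedule. We split the event once more, according to the set

- (d) $T=\{y_\ell\in U:\text{ some node of }C\text{ has label }i+\ell\}$.

Empty stages produce no labels, so $T\subseteq Y$. Also $|T|\le|C|\le w$. Let $J(T,Y)$ be the sum, over $i$ and $C$, of the probability that (a)–(d) hold. This gives the first property.

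For the second, fix $i$, $C$ and $T\subseteq Y'\subseteq Y$. Apply Lemma 3.1, deleting the stages $Y\cap\{y_\ell\}$ with $y_\ell\in Y\setminus Y'$. Suppose that (a)–(d) hold before the deletion. Each node of $C$ has its label in a retained stage, and so keeps it. No label decreases, so the active set at the end of each stage can only shrink.

Consequently, (a) and (c) still hold. The set $C$ is still active after stage $n+i$, and no earlier blocking set in the list has become active, so (b) holds. Finally, (d) is unchanged. The event for $Y$ thus implies the event for $Y'$ under the coupling, and summing over $i$ and $C$ completes the proof. □

Neither the length of the path nor the size of the network affects the size of a witness. This is why our bounds hold for networks of arbitrary size.

### 4.3 A strict hierarchy

As a first application, we obtain an analogue of the five-node example for every width.

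**Proposition 4.3.** *Let $w\ge1$. Consider the star of the uniform matroid of rank $w+1$ on $w+2$ terminals, with $\rho=(w+1)^{-3}$ and no followers. On sets of terminals, its influence function is not that of a $w$-network, nor a limit of such functions.*

*Proof.* Let $\Lambda(A)=\sum_{u\in A}\sigma(\{u\})-\sigma(A)$. In a $w$-network, (4.3) gives
$$\Lambda(A)=\sum_{u\in A}\big(\psi_u(\emptyset)-\psi_u(A\setminus\{u\})\big).$$
Apply Lemma 4.2 with $X=\emptyset$ and $Y=U\setminus\{u\}$. Since $|Y|=w+1$, each witness $T$ misses some $y\in Y$, and then $J(T,Y)\le J(T,Y\setminus\{y\})$. Summing over $T$ and $u$ yields
$$\Lambda(U)\le\sum_{y\in U}\Lambda(U\setminus\{y\}).\tag{4.4}$$
This inequality is preserved under limits.

In the star, each term on the right equals $\delta=(w+1)\rho-1+(1-\rho)^{w+1}\le(w+1)^2\rho^2/2$, while $\Lambda(U)=\delta+\rho$. So (4.4) would give $\rho\le(w+1)\delta\le\rho/2$, a contradiction. □

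## 5 Seeding with limited independence

We now prove a general form of Theorem 1.3. It requires only upper bounds on the probabilities that small sets are seeded together.

**Theorem 5.1.** *In a $w$-network, let $X$ contain each terminal $u$ independently with probability $\eta_u$. Let $\kappa\ge0$, and let $S$ be a random set of terminals such that, for all $u\in U$ and all $T\subseteq U\setminus\{u\}$ with $|T|\le w$,*
$$\operatorname{Prob}[u\in S]\ge\kappa\eta_u,\qquad\operatorname{Prob}[T\cup\{u\}\subseteq S]\le\operatorname{Prob}[u\in S]\prod_{z\in T}\frac{\eta_z}{3w}.$$
*Then $\mathbb E[\sigma(S)]\ge\frac\kappa4\,\mathbb E[\sigma(X)]$.*

*Proof.* Put the network in normal form. Fix $u$ with $\operatorname{Prob}[u\in S]>0$, and let $S_u$ be distributed as $S\setminus\{u\}$ conditioned on $u\in S$. Let $X'$ be a copy of $X$, with $X$, $X'$ and $S_u$ independent.

The idea is that adding $S_u$ to $X'$ makes no witness much more likely to be present. Write $\eta^T=\prod_{z\in T}\eta_z$. For $|T|\le w$, a union bound over the part of $T$ supplied by $S_u$ gives
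$$\operatorname{Prob}[T\subseteq X'\cup S_u]\le\eta^T\Big(1+\frac1{3w}\Big)^{|T|}\le\frac32\,\eta^T.$$
This event depends only on $X'\cap T$ and $S_u$, so it is independent of the set $X'\cup T$.

Condition on $X$, and take the numbers $J$ from Lemma 4.2. When $T\subseteq X'\cup S_u$, we have $J(T,X'\cup S_u)\le J(T,X'\cup T)$. Therefore
$$\begin{aligned}
\mathbb E[\psi_u(X)-\psi_u(X\cup X'\cup S_u)]
&\le\sum_{|T|\le w}\operatorname{Prob}[T\subseteq X'\cup S_u]\cdot\mathbb E[J(T,X'\cup T)]\\
&\le\frac32\sum_{|T|\le w}\eta^T\,\mathbb E[J(T,X'\cup T)]\\
&=\frac32\,\mathbb E\Big[\sum_{T\subseteq X',\,|T|\le w}J(T,X')\Big]\\
&=\frac32\,\mathbb E[\psi_u(X)-\psi_u(X\cup X')].
\end{aligned}$$
We now average over $X$. Since shares are non-increasing, and $\psi_u$ does not depend on whether $u$ is present,
$$\mathbb E[\psi_u(S)\mid u\in S]\ \ge\ \frac32\,\mathbb E[\psi_u(X\cup X')]-\frac12\,\mathbb E[\psi_u(X)].$$
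The left side is non-negative and $\operatorname{Prob}[u\in S]\ge\kappa\eta_u$, so (4.3) gives
$$\mathbb E[\sigma(S)]\ \ge\ \kappa\sum_u\eta_u\Big(\frac32\,\mathbb E[\psi_u(X\cup X')]-\frac12\,\mathbb E[\psi_u(X)]\Big).$$

By (4.3) and independence, $\sum_u\eta_u\mathbb E[\psi_u(X)]=\mathbb E[\sigma(X)]$. The set $X\cup X'$ contains each $u$ independently with probability at most $2\eta_u$, so likewise
$$\sum_u2\eta_u\,\mathbb E[\psi_u(X\cup X')]\ge\mathbb E[\sigma(X\cup X')]\ge\mathbb E[\sigma(X)].$$
Hence $\mathbb E[\sigma(S)]\ge\kappa(\frac34-\frac12)\,\mathbb E[\sigma(X)]$. □

*Proof of Theorem 1.3.* Keep each element of $S$ independently with probability $1/(3w)$. This can only decrease the influence, and the resulting set satisfies the hypotheses of Theorem 5.1 with $\kappa=1/(3w)$. □

## 6 The lower bound

We seek a matroid with many large sets of small rank. A random one of these sets should look independent on any $w+1$ elements, while a set whose elements really are chosen independently should have large rank. Let
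$$b=2\lceil15w\log n\rceil,\qquad\lambda=\frac16\Big(\frac n{wb}\Big)^{1/3}.$$
We will show that $\alpha\ge\lambda/64$. Since $b\le32w\log n$, this proves Theorem 1.1. As $\alpha\ge1$ always holds, we may assume that $\lambda\ge1$, and in particular that $n\ge216$. Put
$$p=\frac{\lambda b}{n},\qquad\eta=9wp=\frac1{24\lambda^2},\qquad r=\lceil9w\lambda\rceil\,b.$$
Then $\eta n=9w\lambda b\le r\le10w\lambda b$. Let $X$ contain each element of an $n$-element set $U$ independently with probability $\eta$.

**Lemma 6.1.** *There are a matroid of rank at most $r$ on $U$ and a random set $S\subseteq U$ such that*

1. *$\frac12p^{|T|}\le\operatorname{Prob}[T\subseteq S]\le\frac32p^{|T|}$ whenever $1\le|T|\le w+1$;*
2. *$\operatorname{rk}(S)\le b$ always; and*
3. *$\mathbb E[\operatorname{rk}(X)]\ge\eta n/2$.*

We first derive the theorem from the lemma.

*Proof of Theorem 1.1.* Take the star of this matroid with $\rho=1/r$ and $n-1$ followers. By (2.1) and concavity,
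$$\frac{n}{2r}\operatorname{rk}(A)\le\sigma(A)\le|A|+\frac nr\operatorname{rk}(A).$$
Since $\lambda r\le10w\lambda^2b\le n/20$, we have $\mathbb E[|S|]\le\frac32\lambda b\le nb/r$. It follows that
$$\mathbb E[\sigma(S)]\le\frac{2nb}r,\qquad\mathbb E[\sigma(X)]\ge\frac{9w\lambda}{4}\cdot\frac{nb}{r}.$$

By the first property, $\operatorname{Prob}[u\in S]\ge p/2=\eta/(18w)$. For non-empty $T\not\ni u$ of size at most $w$, it also gives
$$\operatorname{Prob}[T\subseteq S\mid u\in S]\le3p^{|T|}\le\Big(\frac{\eta}{3w}\Big)^{|T|}.$$
So Theorem 5.1 applies to the approximating $w$-network with $\kappa=1/(18w)$, and
$$\alpha\cdot\frac{2nb}r\ \ge\ \mathbb E[\sigma'(S)]\ \ge\ \frac{\mathbb E[\sigma'(X)]}{72w}\ \ge\ \frac{\mathbb E[\sigma(X)]}{72w}\ \ge\ \frac\lambda{32}\cdot\frac{nb}r.$$
Thus $\alpha\ge\lambda/64$. □

It remains to construct the matroid. We follow Balcan and Harvey [4], and give a full proof because we need different parameters and the first property.

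*Proof of Lemma 6.1.* Let $M=n^{2w+4}\le2^{b/5}$ and $L=2r/b\le20w\lambda$. Draw independent sets $S_1,\dots,S_M$, each containing every element independently with probability $p$. For $K\subseteq\{1,\dots,M\}$, write
$$S_K=\bigcup_{j\in K}S_j,\qquad e(K)=\sum_{j\in K}|S_j|-|S_K|.$$
We show that with positive probability, the family has the following three properties.

*(i) Each $T$ with $1\le|T|\le w+1$ lies in between $\frac12Mp^{|T|}$ and $\frac32Mp^{|T|}$ of the sets.*

Since $p\ge1/n$, the expected count is at least $n^{w+3}$. By Chebyshev's inequality, a given $T$ fails with probability at most $4n^{-w-3}$. There are at most $n^{w+1}$ sets $T$, so (i) fails with probability at most $4n^{-2}$.

*(ii) $e(K)\le b|K|/2$ whenever $|K|\le2L$.*

Let $|K|=\ell\ge1$. Then $e(K)=\sum_u\max(N_u-1,0)$, where the $N_u$ are independent binomial variables with parameters $\ell$ and $p$. Hence
$$\mathbb E[2^{e(K)}]=\Big(\frac{(1+p)^\ell+(1-p)^\ell}2\Big)^n\le\exp(n\ell^2p^2/2)\le\exp(b\ell/10).$$
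The last step uses $np^2=b/(216w\lambda)$ and $\ell\le40w\lambda$. By Markov's inequality, $K$ fails with probability at most $2^{-b\ell/3}$. Since $M2^{-b/3}\le n^{-4}$, a union bound shows that (ii) fails with probability at most $2n^{-4}$.

*(iii) With probability at least $1-n^{-2}$ over $X$, we have $|X\cap S_j|\le b/2$ for all $j$.*

Over the choice of both $X$ and $S_j$, we have $\mathbb E[2^{|X\cap S_j|}]\le\exp(\eta pn)\le\exp(b/10)$. So some intersection exceeds $b/2$ with probability at most $M2^{-b/3}\le n^{-4}$. By Markov's inequality, (iii) fails with probability at most $n^{-2}$.

Fix a family satisfying (i)–(iii), and let $S=S_j$ for a uniformly random index $j$. The first property of the lemma is (i). Define
$$F(A,K)=b|K|-e(K)+|A\setminus S_K|=\sum_{j\in K}(b-|S_j|)+|A\cup S_K|,$$
$$\operatorname{rk}(A)=\min\Big(r,\ \min_{|K|\le2L}F(A,K)\Big).$$
By (ii), $F(A,K)\ge b|K|/2+|A\setminus S_K|$ for $|K|\le 2L$. In particular, $\operatorname{rk}(\emptyset)=0$. The function $\operatorname{rk}$ is integer-valued and monotone, and it grows by at most 1 when an element is added. So it is a matroid rank function provided that it is submodular.

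Consider sets $A$ and $A'$. If either has value $r$, the submodular inequality follows from monotonicity. Otherwise their minimizers $K$ and $K'$ have size less than $2r/b=L$, so $K\cup K'$ and $K\cap K'$ are admissible. The second expression for $F$, together with $S_{K\cap K'}\subseteq S_K\cap S_{K'}$, gives
$$F(A\cup A',K\cup K')+F(A\cap A',K\cap K')\le F(A,K)+F(A',K').$$
This proves submodularity.

Taking $K=\{j\}$ shows that $\operatorname{rk}(S_j)\le b$, which is the second property. If $|X\cap S_j|\le b/2$ for all $j$, then $F(X,K)\ge|X|$ for all admissible $K$, so $\operatorname{rk}(X)=\min(r,|X|)$. The size of $X$ has mean $\eta n\le r$ and variance at most $\eta n$. By (iii),
$$\mathbb E[\operatorname{rk}(X)]\ge\eta n-\sqrt{\eta n}-rn^{-2}\ge\eta n/2,$$
where we used $\eta n\ge270$ and $r\le\frac{10}9\eta n$. □

## 7 Approximating matroid stars

In this section, we show that for fixed $w$, a different matroid cannot give a larger exponent.

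*Proof of Theorem 1.2.* The term $|A|$ in (2.1) is obtained by giving the terminals weight 1. The function $1-(1-\rho)^{\operatorname{rk}(A)}$ is within a constant factor of $\rho\min(\operatorname{rk}(A),\lceil1/\rho\rceil)$, a multiple of another matroid rank function. So it suffices to approximate an arbitrary rank function $\operatorname{rk}$.

Call a function *simple* if it is a non-negative combination of rank functions of matroids of rank at most $w$. By Section 2.3, every simple function is the influence function of a $w$-network, with one weighted node for each term.

Let $\beta=(n/w)^{1/3}$. For each power of two $k\le n$, we construct a simple function $g_k\le2\operatorname{rk}$ such that $g_k(I)\ge k/(48\beta)$ for all independent sets $I$ of size $k$. The sum of the $g_k$ then lies between $\operatorname{rk}/(96\beta)$ and $2(1+\log n)\operatorname{rk}$, which proves the theorem after scaling.

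If $k\le\beta w$, we take $g_k=\min(\operatorname{rk},w)$. So assume that $k>\beta w$. Repeatedly remove from $U$ a non-empty *block* $B$ with $|B|\le k$ and $\operatorname{rk}(B)\le|B|/\beta$, until the remainder $U_0$ contains none. Then merge two blocks whenever their total size is at most $k$. This leaves $N\le3n/k$ blocks, each of rank at most $k/\beta$. We let $g_k=g'+g''$, where $g'$ accounts for $U_0$ and $g''$ for the blocks.

Define
$$g'(A)=\frac k\beta\Big(1-(1-1/k)^{|A\cap U_0|}\Big).$$
This is a multiple of the probability that $A$ meets a random set, so it is simple. Since $U_0$ contains no block, $g'(A)\le\min(k,|A\cap U_0|)/\beta\le\operatorname{rk}(A)$. If $|I\cap U_0|\ge k/2$, then $g'(I)\ge k/(3\beta)$, as required.

Next, put the blocks in a uniformly random order $B_1,\dots,B_N$. Let $D_i=B_1\cup\dots\cup B_{i-1}$, and define
$$g''(A)=\mathbb E\Big[\sum_{i=1}^N\min\big(w,\operatorname{rk}(A\cap B_i\mid D_i)\big)\Big].$$
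Each term is the rank function of a truncated minor, extended by loops, so $g''$ is simple. By submodularity, the $i$th term is at most $\operatorname{rk}(A\cap B_i\mid A\cap D_i)$. These quantities telescope, so $g''\le\operatorname{rk}$.

Suppose that $|I\setminus U_0|\ge k/2$, which implies $N\ge\beta/2$. Let $i\le1+\lfloor\beta/4\rfloor\le N$, and condition on the first $i-1$ blocks. Since $\operatorname{rk}(D_i)\le k/4$, the values $\operatorname{rk}(I\cap B\mid D_i)$ of the remaining blocks $B$ sum to at least $k/4$. Each is at most $k/\beta$, so truncation at $w$ retains at least a $\beta w/k$ fraction of it. The $i$th term therefore has expectation at least $\beta w/(4N)$. There are at least $\beta/4$ such indices $i$, and so
$$g''(I)\ge\frac{\beta^2w}{16N}\ge\frac{\beta^2wk}{48n}=\frac k{48\beta}.\qquad\square$$

## 8 Conclusions

The five-node example of Kempe, Kleinberg and Tardos shows that triggering sets do not capture the Decreasing Cascade model exactly. We have shown that a polynomial gap remains after adding all submodular rules of any fixed width and composing them without limit. For matroid stars and $w=n^{o(1)}$, the worst-case gap is $n^{1/3\pm o(1)}$.

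Several questions remain. Our lower and upper bounds depend on the width as $w^{-2/3}$ and $w^{-1/3}$, and the lower bound gives nothing for $w\ge\sqrt n$. Replacing the factor $3w$ in Theorem 5.1 by a polylogarithmic one would close this gap up to logarithmic factors. The analogy with the sunflower bounds of [2] suggests that this may be possible.

Our lower bound also does not cover arbitrary Linear Threshold rules of total weight above 1. Such a rule has width at most $w$ if all its non-zero edge weights are at least $1/w$, but smaller weights can make the width large. It would be interesting to know whether Theorem 1.1 survives the addition of these rules.

Finally, we do not know whether every network of bounded in-degree is within a polylogarithmic factor of a distribution over graphs. An efficient construction of such a distribution would make reverse sampling available for these networks, at the cost of that factor.
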